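# The Price of Time-Varying Uncertainty in Undiscounted Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Robust dynamic programming guards against transition matrices that may change at every stage, even when the unknown matrices are fixed. Nilim and El Ghaoui proved that the resulting overestimate of the worst-case cost vanishes geometrically with the horizon $N$ when costs are discounted. We study this gap without discounting, for finitely many states and actions, closed rectangular uncertainty sets, and time-invariant costs in $[0,1]$.

For arbitrary such sets, the gap is at most $\epsilon N$ at every horizon outside $O(1/\epsilon)$ intervals whose endpoints have ratio $O(\epsilon^{-3})$. The constants depend only on the numbers of states and actions. The number of intervals has the optimal order in $\epsilon$, and it must grow with the number of actions. For every $\eta\in(0,1)$, the gap is therefore at most $N/(\log N)^{1-\eta}$ outside a set of horizons of logarithmic density zero. It can exceed $N/(\log N)^{1+\eta}$ for all large $N$.

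For power-divergence balls with prescribed supports, we find the exact worst-case order of growth on a fixed instance. The gap is bounded for likelihood regions. It has order $\sqrt N$ for their ellipsoidal approximations, $\sqrt{N\log N}$ for relative entropy balls, and $N^{3/4}$ for Hellinger balls.

*Subject classifications:* dynamic programming: Markov, finite state; games: stochastic; programming: robustness.

## Notation

Inequalities and maxima of vectors are componentwise, and a scalar added to a vector is added to each component. We write $\|\cdot\|$ for the maximum norm, $e_j$ for a unit vector, and $\Delta_n$ for the probability simplex. For a closed set $\mathcal P\subseteq\Delta_n$, let $\sigma_{\mathcal P}(v)=\max_{p\in\mathcal P}p^Tv$. For a set of states $E$, let $\mathcal P(E)$ consist of the members of $\mathcal P$ supported in $E$.

## 1. Introduction

A confidence region for a transition matrix describes one unknown matrix. The robust recursion of Nilim and El Ghaoui (2005) and Iyengar (2005) solves a different problem, in which nature takes a new matrix from the region at every stage. Nilim and El Ghaoui adopt it as an approximation, because the problem with a fixed matrix appears difficult. Their Theorem 4 justifies the substitution for discounted costs. This paper asks how much it loses when costs are not discounted.

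Some answers are known. For finite or polyhedral sets, a theorem of Kohlberg (1980) implies that the gap is bounded. Bather (1973) showed by example that the asymptotic theory for finitely many rows breaks down for compact convex sets. For compact rectangular sets, Grand-Clément et al. (2023) prove strong duality and the existence of stationary optimal controls under the average-cost criterion. Together with the Tauberian theorem of Lehrer and Sorin (1992), their results lead to a gap of $o(N)$, and we do not claim that qualitative statement as new. Bolte et al. (2015) obtain power-law convergence of the value per stage for games definable in a polynomially bounded structure. Their exponent is unspecified, and their hypothesis excludes the unrestricted logarithm.

To our knowledge, no quantitative bound was available for arbitrary sets, and the order of the gap was unknown for entropy balls with structural zeros. A uniform bound cannot take the usual form, because four states suffice to make the gap proportional to $N$ at any prescribed large horizon. We show that a single instance can behave this way on only boundedly many time scales, whatever its uncertainty sets.

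## 2. Problem Setup

### 2.1. Robust Control Problems

There are $n$ states and $m$ actions. Action $a$ in state $i$ costs $c(i,a)\in[0,1]$. The next state then has distribution $p_i^a$, which belongs to a nonempty closed set $\mathcal P_i^a\subseteq\Delta_n$. Uncertainty is rectangular: the collection $P=(p_i^a)$ ranges over the product $\mathcal Q$ of these sets. Costs do not depend on time, and the terminal cost is zero. These assumptions hold throughout.

Let $\Pi$ be the set of deterministic Markov policies and $\Pi_s$ the stationary ones. Let $\mathcal T$ be the set of sequences in $\mathcal Q$ and $\mathcal T_s$ the constant ones. Write $C_N(\pi,\tau)$ for the expected cost of $N$ stages from a given state $i_0$, and put

$$\phi_N(\Pi,\mathcal S)=\min_{\pi\in\Pi}\max_{\tau\in\mathcal S}C_N(\pi,\tau),\qquad G_N=\phi_N(\Pi,\mathcal T)-\phi_N(\Pi,\mathcal T_s).$$

The robust recursion computes $\phi_N(\Pi,\mathcal T)$. Its policy is within $G_N$ of optimal against stationary uncertainty.

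### 2.2. Operators and Discounted Values

For $\pi\in\Pi_s$ and $P\in\mathcal Q$, define

$$(H^\pi v)(i)=c(i,\pi(i))+\sigma_{\mathcal P_i^{\pi(i)}}(v),\qquad (H_Pv)(i)=\min_a\big(c(i,a)+(p_i^a)^Tv\big).$$

The vector $(H^\pi)^N0$ is the cost of $\pi$ against time-varying nature (Nilim and El Ghaoui 2005, Theorem 1). The vector $H_P^N0$ is the optimal cost when $P$ is known. Hence

$$0\le G_N\le\Gamma_N:=\min_{\pi\in\Pi_s,\ P\in\mathcal Q}\ \max_i\big((H^\pi)^N0-H_P^N0\big)(i).$$

All our upper bounds concern $\Gamma_N$. They thus provide a stationary approximate saddle point for all initial states at once. They also apply to randomized controllers that learn from the history, since no such controller improves on $H_P^N0$.

Each of these operators $S$ is monotone and commutes with the addition of constants, so it is nonexpansive. For $\theta>0$, let $w_\theta[S]\in[0,1]^n$ be the unique solution of

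$$S(\theta w)=(\theta+1)w. \tag{1}$$

This is $1-\nu$ times the discounted value with discount factor $\nu=\theta/(\theta+1)$. For a Markov chain with matrix $P$ and cost vector $c$, put $C_t^P=\sum_{s<t}P^sc$. Then

$$w_\theta=\big(I+\theta(I-P)\big)^{-1}c=\frac{\mathbf E\,C_\zeta^P}{\theta+1}, \tag{2}$$

where $\zeta\ge1$ is geometric, with $\Pr(\zeta>t)=\nu^t$. We have $\mathbf E\zeta=\theta+1$ and $\mathbf E\zeta^2\le2(\theta+1)^2$.

Choosing maximizing rows in (1) shows that $w_\theta[H^\pi]$ is the value of one admissible chain. Also, $w_\theta[H_P]$ is the minimum of the values of the chains obtained from $P$ by fixing a stationary policy.

### 2.3. Main Results and Outline

Section 3 proves the main result: $\Gamma_N\le\epsilon N$ outside $O(1/\epsilon)$ intervals of horizons, with constants depending only on $n$ and $m$. It requires no convexity, ergodicity, or lower bound on probabilities. Section 4 gives instance-dependent growth bounds for divergence balls with prescribed supports, including the likelihood, entropy, and ellipsoidal models. Section 5 gives the lower bounds, all with four states. Section 6 states what remains open.

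## 3. Arbitrary Uncertainty Sets

### 3.1. Exceptional Horizons

Fix $\epsilon\in(0,1)$, and set $b=\lceil100/\epsilon\rceil$ and $\delta=1/b$. A *window* is an interval $[A,\,n^6b^3A]$ with $A>0$.

**Theorem 1 (Boundedly Many Time Scales).** *Under the assumptions of §2.1, the horizons $N$ with $\Gamma_N>\epsilon N$ can be covered by $Kb$ windows, where*

$$K=10\,n^4(n+1)^n\,m^{n^2+n}.$$

*If $m=1$, which is the evaluation of a given stationary policy, one can take $K=10n^2$.*

Let $\bar\Gamma_\ell$ be the maximum of $\Gamma_N/N$ over $2^\ell\le N<2^{\ell+1}$.

**Corollary 1.** *With constants depending only on $n$ and $m$, at most $O(\epsilon^{-1}\log(2/\epsilon))$ indices $\ell$ have $\bar\Gamma_\ell>\epsilon$. For $r>1$, the sum $\sum_\ell\bar\Gamma_\ell^{\,r}$ is bounded in terms of $n,m,r$. For $\eta\in(0,1)$, the set of $N$ with $\Gamma_N>N/(\log N)^{1-\eta}$ has logarithmic density zero.*

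**Proof.** A window meets $O(\log(nb))$ dyadic intervals, which gives the first claim. Integrating this count against $r\epsilon^{r-1}d\epsilon$ gives the second. For the third, take $\epsilon=L^{\eta-1}$. The offending horizons below $2^L$ lie in $O(L^{1-\eta}\log L)$ dyadic intervals, so their reciprocals sum to $o(L)$. □

To prove Theorem 1, we compare nature's discounted value with that of a simple plan: reach a good state, then sustain a high average cost. Reaching becomes easier as the horizon grows, while sustaining becomes harder. These two monotonicities divide the horizons into $O(b)$ ranges, in each of which nature needs only boundedly many rows. A model with boundedly many rows has boundedly many time scales.

### 3.2. Reduction to Finitely Many Scenarios

Fix $\pi\in\Pi_s$. Call a matrix *admissible* if its $i$th row belongs to $\mathcal P_i^{\pi(i)}$ for every $i$. Let $\sigma(v)$ be the vector of the corresponding support functions. For an integer $M\ge1$, define the *sustainable cost*

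$$s_M(j)=\max_{P\text{ admissible}}\ \min_{1\le t\le M}\frac{C_t^P(j)}t .$$

It lies in $[0,1]$ and is nonincreasing in $M$. Minimum running averages of this kind are used by Lehrer and Sorin (1992) and Renault (2011).

For $z\in[0,1]^n$, let $R_\theta z\in[0,1]^n$ solve the optimal stopping equation

$$u=\max\Big(z,\ \frac{\theta}{\theta+1}\,\sigma(u)\Big).$$

The vector $R_\theta z$ is nondecreasing in $\theta$, and is monotone and nonexpansive in $z$.

**Lemma 1.** *Let $u=R_{\theta'}s_M$. For every admissible $P$ and every integer $t\ge0$,*

$$P^tu\le u+t/\theta',\qquad C_t^P\le(t+M)u+(t+M)^2/\theta'. \tag{3}$$

*If $M\le\delta\theta$ and $\theta\le\delta\theta'$, then $w_\theta[H^\pi]\le u+11\delta$.*

**Proof.** The stopping equation gives $Pu-u\le Pu/(\theta'+1)\le1/\theta'$. Iteration proves the first inequality.

Put $C_t^P=0$ for $-M<t\le0$, where the second inequality is trivial. Now let $t\ge1$ and fix a state $j$. Since $u\ge s_M$, some $s\in\{1,\dots,M\}$ satisfies $C_s^P(j)\le s\,u(j)$. Costs are nonnegative, so $C_t^P\le C_s^P+P^sC_{t-s}^P$, even if $s>t$. By induction,

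$$\begin{aligned}C_t^P(j)&\le s\,u(j)+(t-s+M)\big(u(j)+s/\theta'\big)+(t-s+M)^2/\theta'\\&\le(t+M)u(j)+(t+M)^2/\theta'.\end{aligned}$$

Finally, apply (2) and (3) to a chain attaining $w_\theta[H^\pi]$. Since $\mathbf E(\zeta+M)^2\le5(\theta+1)^2$, we get

$$w_\theta[H^\pi]\le u+M/\theta+5(\theta+1)/\theta'\le u+11\delta.\qquad\square$$

**Lemma 2.** *The nonnegative integers can be partitioned into at most $5n^2m^nb$ intervals with the following property. For each interval, with endpoints $k_0\le k_1\le\infty$, and each $\pi\in\Pi_s$, there are a vector $y^\pi$ and $n+1$ admissible matrices such that*

$$y^\pi-2\delta\le w_\theta[\hat H^\pi]\le w_\theta[H^\pi]\le y^\pi+12\delta\qquad\text{for }b^{k_0+1}\le\theta\le b^{k_1-1}. \tag{4}$$

*Here $\hat H^\pi$ is defined like $H^\pi$, using any closed subsets of the uncertainty sets that contain the rows of these matrices.*

**Proof.** For each $\pi$, put $z_k=s_{b^k}$ and $u_k=R_{b^k}z_k$. Monotonicity gives $\sum_k\|z_{k+1}-z_k\|\le n$. Moreover,

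$$u_{k+1}\ge R_{b^k}z_{k+1}\ge u_k-\|z_{k+1}-z_k\|.$$

Each component of $u_k$ therefore decreases by at most $n$ in total. Since it stays in $[0,1]$, it increases by at most $n+1$ in total.

Let $d_k$ be the sum over all $\pi$ of $\|z_{k+1}-z_k\|+\|u_{k+1}-u_k\|$. Then $\sum_kd_k\le4n^2m^n$. Group the integers $k$ according to the value of $\lfloor b\sum_{l<k}d_l\rfloor$. This gives at most $5n^2m^nb$ intervals. For $k,k'$ in the same interval and every $\pi$,

$$\|z_k-z_{k'}\|+\|u_k-u_{k'}\|\le\delta. \tag{5}$$

Fix an interval and a policy, and set $y^\pi=u_{k_0}$.

*Upper bound.* Given $\theta$ as in (4), choose $k$ in the interval with $b^k\ge b\theta$. Apply Lemma 1 with $M=b^{k_0}$ and $\theta'=b^k$. By (5),

$$u=R_{b^k}z_{k_0}\le u_k+\|z_{k_0}-z_k\|\le y^\pi+\delta. \tag{6}$$

This proves the last inequality in (4). The middle one follows from $\hat H^\pi\le H^\pi$.

*Lower bound.* Let $z=z_{k_1}$, or $z=\lim_kz_k$ if $k_1=\infty$. For each state $j$, choose an admissible matrix $P_j$ such that $C_t^{P_j}(j)\ge t\,z(j)$ for all $t\le b^{k_1}$. When $k_1=\infty$, such a matrix exists by the finite intersection property. Let $\tilde u=R_{b^{k_0}}z$, and choose an admissible $P_0$ with $P_0\tilde u=\sigma(\tilde u)$. These are the $n+1$ matrices.

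Write $w=w_\theta[\hat H^\pi]$ and $M_1=b^{k_1}$. By (2),

$$w(j)\ge z(j)\,\frac{\mathbf E\min(\zeta,M_1)}{\theta+1}=z(j)(1-\nu^{M_1})\ge(1-\delta)z(j),$$

because $\nu^{M_1}\le\theta/M_1\le\delta$. By (1), we also have $w\ge\nu P_0w\ge\nu_0P_0w$, where $\nu_0=b^{k_0}/(b^{k_0}+1)$.

Thus $w/(1-\delta)$ dominates its image under the monotone contraction $v\mapsto\max(z,\nu_0P_0v)$. The fixed point of this map is $\tilde u$. Using (5), we conclude that $w\ge(1-\delta)\tilde u\ge y^\pi-2\delta$. □

### 3.3. Time Scales of a Markov Chain

We use the following consequence of the matrix-forest theorem (Chebotarev and Agaev 2002). If $P$ is an $n\times n$ stochastic matrix, every entry of the adjugate of $I+\theta(I-P)$ is a polynomial in $\theta$ of degree less than $n$, with nonnegative coefficients.

**Lemma 3.** *Each Markov chain with costs in $[0,1]$ has a set of at most $n^2/2$ positive numbers, called its time scales, with the following property. If none lies in $[\theta/(n^3b),\,n^3b\,\theta]$, then $\theta\,\|dw_\theta/d\theta\|\le\delta/2$.*

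**Proof.** The matrix $I+\theta(I-P)$ fixes the vector of ones, so each row of its adjugate sums to its determinant. Write the determinant as $B(\theta)=\sum_{k<n}B_k\theta^k$. By (2),

$$w_\theta(i)=\frac{\sum_kA_k\theta^k}{B(\theta)},\qquad0\le A_k\le B_k.$$

Differentiating, and using $|A_lB_k-A_kB_l|\le B_kB_l$, gives

$$\theta\,\Big|\frac{dw_\theta(i)}{d\theta}\Big|\le\sum_{k<l}(l-k)\frac{B_kB_l\theta^{k+l}}{B(\theta)^2}.$$

Take as time scales the numbers $\theta_{kl}=(B_k/B_l)^{1/(l-k)}$ with $k<l$ and $B_kB_l>0$. The fraction indexed by $k,l$ is at most $\min(\theta/\theta_{kl},\theta_{kl}/\theta)\le1/(n^3b)$. Summation proves the claim. □

### 3.4. Proof of Theorem 1

*Step (a): the windows.* Fix an interval from Lemma 2. Form a finite model by collecting, over all $\pi$, the rows of the $n+1$ matrices of that lemma. Reduction to a finite game is also used by Grand-Clément et al. (2023) for the average cost.

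At each state, the finite model has at most $(n+1)m^n$ choices of an action and a row. It therefore contains at most $(n+1)^nm^{n^2}$ Markov chains. Among the horizons in $[b^{k_0},b^{k_1+1})$, discard those in:

- the interval $[b^{k_0},b^{k_0+2}]$;
- the interval $[b^{k_1-1},b^{k_1+1}]$, if $k_1$ is finite;
- the interval $[\theta^*/(n^3b),\,n^3b^2\theta^*]$, for each time scale $\theta^*$ of each chain.

Each discarded interval fits in a window. Over all intervals of Lemma 2, we use at most $Kb$ windows. For a remaining horizon $N$, the bounds (4) and the conclusion of Lemma 3 hold for all $\theta\in[\delta N,N]$.

*Step (b): nature's guarantee.* Solve the finite model as a discounted game with $\theta=N$. Choosing minimizing actions and maximizing rows in its Bellman equation gives a stationary pair $(\pi,P)$ with

$$w_N[H_P]=w_N[\hat H^\pi]\ge y^\pi-2\delta.$$

Write $w_k=w_k[H_P]$ and $E_k=\|H_P^k0-kw_k\|$. Equation (1) and nonexpansiveness give the estimate of Neyman (2003),

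$$E_k\le E_{k-1}+k\|w_k-w_{k-1}\|.$$

The vector $w_k$ is a minimum of values of chains in the finite model. For $\lceil\delta N\rceil<k\le N$, Lemma 3 therefore bounds the last term by $k\delta/(2(k-1))\le\delta$. Also $E_k\le k$ for every $k$. Hence $E_N\le\lceil\delta N\rceil+\delta N\le3\delta N$, and$$H_P^N0\ge N(y^\pi-5\delta). \tag{7}$$

*Step (c): the controller's guarantee.* Return to the original sets, and now write $w_\theta=w_\theta[H^\pi]$. For $0\le t\le N$, put

$$x_t=\frac tN\,(Nw_N)+\Big(1-\frac tN\Big)(\delta N\,w_{\delta N}).$$

The operator $H^\pi$ is convex. By (1) and (4), $H^\pi x_t\le x_t+y^\pi+12\delta$. On the other hand,

$$x_{t+1}-x_t=w_N-\delta w_{\delta N}\ge y^\pi-3\delta.$$

Thus $H^\pi x_t\le x_{t+1}+15\delta$. Since $x_0\ge0$, iteration yields

$$(H^\pi)^N0\le x_N+15\delta N\le N(y^\pi+27\delta). \tag{8}$$

Together, (7) and (8) give $\Gamma_N\le32\delta N\le\epsilon N$.

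*Step (d): one action.* When $m=1$, discard only the first two kinds of intervals in Step (a). This uses at most $10n^2b$ windows, and (8) still holds.

Let $P$ attain $w=w_N[H^\pi]$, and write $y=y^\pi$. Lemma 1 and (6) give $C_t^P\le ty+6\delta N$ for $t\le N$, and $P^Nw\le y+13\delta$. Splitting (2) at time $N$ gives

$$(N+1)w=\mathbf E\big[C_\zeta^P\,\mathbf 1_{\zeta\le N}\big]+\nu^N\big(C_N^P+(N+1)P^Nw\big).$$

Subtract $y$ times the same identity for unit costs. With $w\ge y-2\delta$, we obtain

$$\nu^N(C_N^P-Ny)\ge-6\delta N-15\delta(N+1)\ge-22\delta N.$$

Since $\nu^N\ge1/e$, we have $C_N^P\ge N(y-60\delta)$. With (8), this gives $\Gamma_N\le87\delta N\le\epsilon N$. □

## 4. Likelihood, Entropy, and Ellipsoidal Models

In this section, constants may depend on the instance.

### 4.1. Model Description

Let $f_0(t)=-\log t$ and $f_1(t)=t\log t$. For all other $\alpha>0$, let $f_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$. The *ball of order $\alpha$* with center $q\in\Delta_n$ and radius $\beta\ge0$ is

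$$\Big\{p\in\Delta_n:\ \operatorname{supp}p\subseteq\operatorname{supp}q,\quad D(p):=\sum_{j:\,q_j>0}q_jf_\alpha(p_j/q_j)\le\beta\Big\}.$$

Orders $0$, $1$, and $2$ give the likelihood, entropy, and constrained ellipsoidal models of Nilim and El Ghaoui. Order $1/2$ gives Hellinger balls. Zeros of $q$ represent transitions known to be impossible.

A radius is *critical* if it equals $D(q(\cdot\mid E))$ for some nonempty $E\subsetneq\operatorname{supp}q$. The ball then just touches a face of the simplex. Each center has finitely many critical radii.

### 4.2. Growth of the Gap

**Theorem 2 (Growth Rates).** *Suppose that all uncertainty sets are balls of the same order $\alpha$. Then $\Gamma_N$ obeys the following bounds.*

| Order | Arbitrary radii | No critical radius |
|---|---|---|
| $\alpha=0$ (likelihood) | $O(1)$ | $O(1)$ |
| $0<\alpha<1$ | $O(N^{1-\alpha/2})$ | $O(N^{1-\alpha})$ |
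| $\alpha=1$ (entropy) | $O(\sqrt{N\log N})$ | $O(\log N)$ |
| $\alpha>1$ (including ellipsoids) | $O(\sqrt N)$ | $O(1)$ |

*If every center is strictly positive, then $\Gamma_N=O(1)$ for every order.*

Theorem 5 will show that the rates for arbitrary radii cannot be improved. For $x\in[0,1]$, put

$$\omega_\alpha(x)=\begin{cases}0,&\alpha=0,\\x^{\alpha/2},&0<\alpha<1,\\\sqrt{x\log(e/x)},&\alpha=1,\\\sqrt x,&\alpha>1.\end{cases}$$

We need two geometric facts, which are proved in Appendix A.

**Lemma 4.** *A ball $\mathcal P$ of order $\alpha$ has the following properties.*

*(i) If $p\in\mathcal P$ and $p_j=0<q_j$, then $(1-t)p+te_j\in\mathcal P$ for some $t\in(0,1)$.*

*(ii) If $\mathcal P(E)\ne\emptyset$, every $p\in\mathcal P$ is within distance $O(\omega_\alpha(x))$ of $\mathcal P(E)$, where $x$ is the mass of $p$ outside $E$. If the radius is not critical, the distance is $O(\omega_\alpha(x)^2)$.*

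**Proof of Theorem 2.** Let $\omega=\omega_\alpha$, or $\omega=\omega_\alpha^2$ if no radius is critical. We must show that $\Gamma_N=O(1+N\omega(1/N))$. In Steps (a)–(c), we fix $\pi\in\Pi_s$ and suppress the action.

*Step (a): end components.* Following de Alfaro (1997), call a nonempty set $E$ an *end component* if every $\mathcal P_i(E)$, $i\in E$, is nonempty and the transitions these rows allow make $E$ strongly connected. The union of two intersecting end components is another, so maximal ones are disjoint. Partition the states into *blocks*: the maximal end components, and the remaining singletons.

On a maximal end component $E$, restrict nature to the sets $\mathcal P_i(E)$, and call the resulting operator $S_E$. By convexity, these sets contain the rows of an irreducible matrix $\bar P$. For $v=\theta w_\theta[S_E]$, equation (1) gives $\bar Pv\le v+1$. Hence

$$\bar P(i,j)\big(v(j)-\min v\big)\le v(i)-\min v+1.$$

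Irreducibility now bounds $v-\min v$ uniformly in $\theta$. Along a subsequence $\theta\to\infty$, we obtain a vector $h_E$ and a number $\rho_E\in[0,1]$ with

$$S_Eh_E=h_E+\rho_E. \tag{9}$$

Let $h$ equal $h_E$ on each maximal end component and zero elsewhere.

*Step (b): moves between blocks.* A *move* from a maximal end component $E$ is a deterministic jump to a state $j\notin E$ in the support of some center $q_i$, $i\in E$. A move from a remaining singleton $i$ is any row in $\mathcal P_i$.

We claim that every nonempty family $W$ of blocks contains a block with no move supported in $W$. Otherwise, choose such a move for each block, and take a recurrent class of the resulting chain on blocks. By Lemma 4(i), a jump from $E$ to $j$ has positive probability under some admissible row supported in $E\cup\{j\}$. The union of the recurrent class is therefore an end component. By maximality, the class consists of one maximal end component. But every move from that block leaves it, which is a contradiction.

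By compactness, there is $\kappa\in(0,1]$ such that each $W$ contains a block all of whose moves leave $W$ with probability at least $\kappa$. Removing these blocks one at a time orders them as $E_1,\dots,E_r$. Every move from $E_k$ then reaches an earlier block with probability at least $\kappa$.

Set $L=(\kappa/2)^{k-r}$ on $E_k$. Every move at least doubles $L$ in expectation, and so increases it by at least one.

*Step (c): time-varying nature.* By Brouwer's theorem, there is $g\in[0,1]^n$, constant on blocks, such that

$$g(E)=\max\big(\rho_E,\ \max_{\text{moves }E\to j}g(j)\big)$$

on maximal end components, and $g(i)=\sigma_{\mathcal P_i}(g)$ on the other blocks. In particular, $p^Tg\le g(i)$ for every state $i$ and every $p\in\mathcal P_i$.

Let $i$ belong to a maximal end component $E$, and let $p\in\mathcal P_i$ have mass $x$ outside $E$. By (9), Lemma 4(ii), and Step (b), there is a constant $\Lambda$ such that

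$$c(i)+p^Th\le h(i)+g(i)+\Lambda\omega(x),\qquad p^TL\ge L(i)+x.$$

The function $\omega$ is concave and nondecreasing, and vanishes at zero. Thus $\omega(x)\le\omega(1/N)(1+Nx)$. Put

$$\mu=\Lambda N\omega(1/N)+1+\|h\|,\qquad v_t=tg+h-\mu L.$$

For $t\ge0$, these inequalities give $H^\pi v_t\le v_{t+1}+\Lambda\omega(1/N)$ on every maximal end component. The same bound holds on the other blocks, where $p^TL\ge L(i)+1$. Iterating,

$$(H^\pi)^N0\le Ng+O\big(1+N\omega(1/N)\big). \tag{10}$$

*Step (d): stationary nature.* Form a finite model by collecting the following rows for every $\pi$:

- the rows of each $\bar P$, and maximizing rows in (9);
- one row supported in $E\cup\{j\}$ and giving positive mass to $j$, for each move $E\to j$;
- a row maximizing $p^Tg$ at each remaining singleton.

Kohlberg's (1980) theorem states that a nonexpansive piecewise affine map $S$ on $\mathbf R^n$ has vectors $h',g'$ with

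$$S(h'+tg')=h'+(t+1)g'\qquad(t\ge0). \tag{11}$$

Apply it to the robust Bellman operator of the finite model. For large $t$, a fixed pair $(\pi,P)$ attains all its minima and maxima along this half-line. After shifting $h'$, equation (11) therefore holds for both $H_P$ and $\hat H^\pi$. Nonexpansiveness gives

$$H_P^N0=Ng'+O(1),\qquad(\hat H^\pi)^N0=Ng'+O(1). \tag{12}$$

It remains to show that $g\le g'$, where $g$ is the vector of Step (c) for this $\pi$. Letting $t\to\infty$ in (11) shows that $p^Tg'\le g'(i)$ for every row collected for $\pi$ at state $i$. The irreducible matrix $\bar P$ forces $g'$ to be constant on each $E$. The rows representing moves give $g'(E)\ge g'(j)$. The maximizing rows in (9), together with (12), give $g'(E)\ge\rho_E$.

Suppose that $g-g'$ has a positive maximum, and let $W$ be the family of blocks attaining it. A maximal end component $E\in W$ has $g(E)>\rho_E$. Hence $g(E)=g(j)$ for some move, and that move stays in $W$. At any other block of $W$, the row maximizing $p^Tg$ also stays in $W$. This contradicts Step (b).

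Equations (10) and (12) now give the stated bounds. If all centers are positive, the whole state space is one block. Then $x=0$ in Step (c), and we may take $\Lambda=0$. □

## 5. Examples: Lower Bounds

### 5.1. Every Summable Profile Occurs

Here and in §5.3, there are four states and one action. The process starts in state 1, whose uncertain row $(p_2,p_3,p_4)$ leads to states 2, 3, and 4. States 2 and 3 return to state 1, and state 4 is absorbing.

**Theorem 3.** *Let $\gamma_2,\gamma_3,\dots$ be nonnegative, with sum at most $1/2$. There is an instance with $n=4$, $m=1$, and compact convex uncertainty sets such that*

$$G_N\ge2^{-14}\gamma_\ell N\qquad\text{whenever }\ell\ge2\text{ and }2^{\ell+3}\le N<2^{\ell+4}.$$

**Proof.** Give the states costs $(1,1,0,0)$. Let the uncertain row range over

$$p_2=\sum_\ell\gamma_\ell y_\ell,\qquad p_4=\sum_\ell2^{-\ell}\gamma_\ell y_\ell,\qquad p_3=1-p_2-p_4,$$

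with each $y_\ell\in[0,1]$. This set is compact and convex. The time-varying value satisfies $u_0=0$, $u_1=1$, and

$$u_{s+2}=1+u_s+\max_y\sum_\ell\gamma_\ell y_\ell(1-2^{-\ell}u_s).$$

Clearly $s/2\le u_s\le s$. Unrolling the recursion shows that a stationary choice $y$ falls short of $u_N$ by

$$\sum_{0\le k<\lfloor N/2\rfloor}(1-p_4)^k\,d_{N-2-2k},$$

where

$$d_s=\sum_\ell\gamma_\ell\big[(1-2^{-\ell}u_s)^+-y_\ell(1-2^{-\ell}u_s)\big].$$

Every summand is nonnegative. Fix the index $\ell$ associated with $N$. If $s\le2^{\ell-1}$, then $d_s\ge\gamma_\ell(1-y_\ell)/2$. If $s\ge2^{\ell+2}$, then $d_s\ge\gamma_\ell y_\ell$. Each range contains at least $2^{\ell-2}$ of the indices $N-2-2k$. Thus

$$\sum_kd_{N-2-2k}\ge2^{\ell-3}\gamma_\ell\ge\gamma_\ell N/128.$$

If $p_4\le8/N$, all weights $(1-p_4)^k$ are at least $(3/4)^{16}>1/128$, because $N\ge32$. If $p_4>8/N$, the stationary cost is at most $2/p_4<N/4$, so the shortfall exceeds $N/4$. Both cases give the bound. □

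Three choices of the sequence show the limits of Theorem 1.

1. Give the value $1/(2k)$ to $k=\lfloor2^{-16}/\epsilon\rfloor$ widely separated terms. For small $\epsilon$, this forces $\Omega(1/\epsilon)$ windows.
2. Take $\gamma_\ell$ proportional to $\ell^{-1-\eta/2}$. Then $G_N>N/(\log N)^{1+\eta}$ for all large $N$.
3. Given any $\epsilon_N\to0$, a sufficiently sparse sequence gives $G_N\ge\epsilon_NN$ infinitely often. Exceptional horizons are therefore unavoidable in Corollary 1.

### 5.2. Dependence on the Number of Actions

The next example adapts the four-state games of Vigeral (2013) and Sorin and Vigeral (2015).

**Theorem 4.** *There are absolute constants $\kappa>0$ and $N_0$ such that, for every $m$, some instance with four states and $m$ actions has $G_N\ge\kappa N$ for all $N_0\le N\le e^{\kappa m}$.*

**Proof.** States 1 and 3 cost one, and states 2 and 4 cost zero. The process starts in state 1, and states 3 and 4 are absorbing. Let $\eta\in(0,1/2]$ be an absolute constant, to be fixed below.

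In state 1, the controller chooses $x=\frac12(1-\eta)^k$ with $0\le k<m$. The process moves to state 2 with probability $x-x^2/2$ and to state 3 with probability $x^2$. In state 2, nature chooses $y\in[0,1/2]$. The process moves to state 1 with probability $y-y^2/2$ and to state 4 with probability $y^2$. Otherwise it stays where it is.

Index each stage by the number $t$ of later stages, and let

$$\Phi_t=\Big(\frac{t+\sqrt t}2,\ \frac{t-\sqrt t}2,\ t,\ 0\Big).$$

In states 1 and 2, the current cost plus the expectation of $\Phi_t$ at the next state equals, respectively,

$$\frac{t+1+\sqrt t+(1-x\sqrt t)^2}2\qquad\text{and}\qquad\frac{t+1-\sqrt t-(1-y\sqrt t)^2}2.$$

Let $a_t$ and $d_t$ be the probabilities of being in these two states. Telescoping gives

$$C_N=\frac N2+\frac12\sum_{t<N}\big[a_t(1-x_t\sqrt t)^2-d_t(1-y_t\sqrt t)^2\big]+O(\sqrt N), \tag{13}$$

with an absolute constant. The choice $y_t=t^{-1/2}$ for $t\ge4$ shows that $\phi_N(\Pi,\mathcal T)\ge N/2-O(\sqrt N)$.

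If $N\le e^{2\eta m}$, the controller can choose $1-\eta\le x_t\sqrt t\le1$ for $4\le t<N$. Fix this policy and a constant $y=\xi/\sqrt N$. We claim that, for large $N$,

$$Z:=\sum_{N/4\le t<N}d_t(1-y\sqrt t)^2\ge\kappa_0N, \tag{14}$$

where $\kappa_0>0$ is independent of $y$ and $\eta$.

On this range of $t$, we have $1/(2\sqrt N)\le x_t\le2/\sqrt N$. Put $Y=y^2\sum_{t\ge N/4}d_t$, the probability of entering state 4 during these stages. Then $a_t+d_t\ge(1-4/N)^N-Y\ge e^{-5}-Y$.

If $\xi>4$, then $Z\ge NY/16$, which proves (14) when $Y\ge e^{-5}/2$. If $\xi\le4$, the probability of absorption per stage is at most $16/N$. In every remaining case, therefore, $a_t+d_t\ge e^{-17}$.

For an interval $W$ of these stages, comparison of the flows into and out of state 2 gives

$$\frac1{4\sqrt N}\sum_Wa_t\le1+2y\sum_Wd_t,\qquad\text{so}\qquad\sum_Wd_t\ge\frac{e^{-17}|W|-4\sqrt N}{1+8\xi}.$$

If $\xi\le4/3$, take $W=[0.25N,0.36N]$, where $1-y\sqrt t\ge0.2$. Otherwise take $W=[0.81N,N)$, where $y\sqrt t-1\ge0.15\xi$. Either choice proves (14).

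By (13), $G_N\ge(\kappa_0-\eta^2)N/2-O(\sqrt N)$. Fixing $\eta^2\le\kappa_0/2$ completes the proof. □

### 5.3. Divergence Balls

**Theorem 5.** *For every $\alpha>0$, some instance with $n=4$, $m=1$, and balls of order $\alpha$ has $G_N=\Theta(N\omega_\alpha(1/N))$. The instance has structural zeros and a critical radius.*

**Proof.** Use the graph of §5.1 with costs $(1/2,1,0,1/2)$. At state 1, take center $(1/3,1/3,1/3)$ and radius $D(1/2,1/2,0)$. The other rows are balls centered at unit vectors. Write $f=f_\alpha$, $\omega=\omega_\alpha$, and $\gamma=\min(\alpha,1)/2$.

Let $r(x)$ be the maximum of $(p_2-p_3)/2$ over the ball, subject to $p_4=x$. Small $x$ are feasible by Lemma 4(i) and convexity. The only feasible row with $p_4=0$ is $(1/2,1/2,0)$, so $r(x)\to0$ as $x\to0$. Expanding the active divergence constraint gives

$$\big(9f''(3/2)+o(1)\big)r(x)^2=f(0)-f(3x)+3xf'(3/2)+O(x^2).$$

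Hence $r(x)/\omega(x)$ has a finite positive limit, and $r(2x)/r(x)\to2^\gamma$.

Put $k=\lfloor N/2\rfloor$ and $A_k(x)=\sum_{t<k}(1-x)^t$. The stationary value is

$$N/2+\max_xr(x)A_k(x).$$

Taking $x=1/k$ shows that the maximum is $\Omega(k\omega(1/k))$. For feasible $x=\xi/k$, the bound $A_k(x)\le\min(k,1/x)$ gives

$$r(x)A_k(x)=O\big(k\omega(1/k)\min(\xi^{\gamma/2},\xi^{\gamma-1})\big).$$

A maximizing $x$ therefore satisfies $\xi_-\le kx\le\xi_+$ for positive constants $\xi_-$ and $\xi_+$.

Choose $\kappa\in(0,1)$ with $2^\gamma(1-2\kappa\xi_+)>1$. Time-varying nature can use this $x$ initially and switch to $2x$ for the last $j=\lfloor\kappa k\rfloor$ of the $k$ rounds. Its improvement is

$$(1-x)^{k-j}\big[r(2x)A_j(2x)-r(x)A_j(x)\big].$$

The first factor is bounded away from zero. The bracket is at least $j\,[r(2x)(1-2xj)-r(x)]=\Omega(k\omega(1/k))$. Theorem 2 supplies the matching upper bound. □

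## 6. Concluding Remarks

With time-invariant costs and closed rectangular sets, the robust recursion solves the undiscounted stationary problem to within $\epsilon$ per stage on all but boundedly many time scales. At the remaining horizons, a stationary policy does nearly as well as any controller that learns the transition matrices.

The growth rates also give a new reason to prefer the likelihood model. Its gap is bounded on every instance. Every positive order admits an unbounded gap, and the worst-case exponent tends to one as the order decreases to zero.

We have not settled the following points.

- The constant in Theorem 1 is far too large to certify a particular practical horizon. Our lower bound on it is only linear in $m$.
- The sequence $\bar\Gamma_\ell$ is $r$-summable for every $r>1$, and by Theorem 3 it need not be for any $r<1$. The case $r=1$ remains open.
- We do not claim that the unbounded rates for noncritical radii are sharp.

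## Appendix A. Proof of Lemma 4

If $\alpha=0$, every member of the ball has the same support as $q$, and both claims are immediate. Let $\alpha>0$ and $f=f_\alpha$.

For (i), the right derivative of $D((1-t)p+te_j)$ at $t=0$ is

$$f'(0+)-\sum_{k:\,p_k>0}p_kf'(p_k/q_k).$$

It is negative, possibly $-\infty$, by strict convexity.

For (ii), we may assume that $E\subsetneq\operatorname{supp}q$ and $0<x<1$. Put $\bar p=p(\cdot\mid E)$ and $\bar q=q(\cdot\mid E)$. Then $\|p-\bar p\|\le x\le\omega_\alpha(x)^2\le\omega_\alpha(x)$. Each function $t\mapsto q_jf(t/q_j)$ has modulus of continuity $O(\omega_\alpha^2)$ on $[0,1]$. Consequently,

$$D(\bar p)\le\beta+O(\omega_\alpha(x)^2).$$

If $D(\bar p)\le\beta$, we are done, so assume otherwise.

By Jensen's inequality, $\bar q$ uniquely minimizes $D$ among distributions on $E$. In particular, $D(\bar q)\le\beta$. The Hessian of $D$ on this face is positive definite at $\bar q$. By compactness,

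$$\|\bar p-\bar q\|^2=O\big(D(\bar p)-D(\bar q)\big).$$

Set $t=(D(\bar p)-\beta)/(D(\bar p)-D(\bar q))\in(0,1]$. By convexity, $(1-t)\bar p+t\bar q\in\mathcal P(E)$. Its distance from $\bar p$ is

$$t\|\bar p-\bar q\|\le\sqrt t\,\|\bar p-\bar q\|=O\Big(\sqrt{D(\bar p)-\beta}\Big)=O(\omega_\alpha(x)).$$

If the radius is not critical, the denominator of $t$ is at least $\beta-D(\bar q)>0$. Then $t=O(\omega_\alpha(x)^2)$, which gives the stronger bound. □

## References

Bather, J. 1973. Optimal decision procedures for finite Markov chains. Part I: Examples. *Adv. Appl. Probab.* **5** 328–339.

Bolte, J., S. Gaubert, G. Vigeral. 2015. Definable zero-sum stochastic games. *Math. Oper. Res.* **40** 171–191.

Chebotarev, P., R. Agaev. 2002. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.* **356** 253–274.

de Alfaro, L. 1997. *Formal Verification of Probabilistic Systems*. Ph.D. thesis, Stanford University.

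Grand-Clément, J., M. Petrik, N. Vieille. 2023. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

Iyengar, G. 2005. Robust dynamic programming. *Math. Oper. Res.* **30** 257–280.

Kohlberg, E. 1980. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* **5** 366–372.

Lehrer, E., S. Sorin. 1992. A uniform Tauberian theorem in dynamic programming. *Math. Oper. Res.* **17** 303–307.

Neyman, A. 2003. Stochastic games and nonexpansive maps. A. Neyman, S. Sorin, eds. *Stochastic Games and Applications*. Kluwer, 397–415.

Nilim, A., L. El Ghaoui. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* **53** 780–798.

Renault, J. 2011. Uniform value in dynamic programming. *J. Eur. Math. Soc.* **13** 309–330.

Sorin, S., G. Vigeral. 2015. Reversibility and oscillations in zero-sum discounted stochastic games. *J. Dynam. Games* **2** 103–115.

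Vigeral, G. 2013. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynam. Games Appl.* **3** 172–186.
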